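# Adversarially Robust Learning with Uncertain Perturbation Sets: Optimal Samples and Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Pathak and Urner (2023) showed that a class of VC dimension $d$ can be robustly learned when the adversary's perturbation type is only known to lie in one of $k$ totally ordered families. Their sample bounds are exponential in $d$, and their agnostic learners make a number of attack queries quadratic in the sample size. We show that $O(k+\log(1/\epsilon))$ attack queries, independently of $d$ and of the confidence, remove the statistical cost of this uncertainty. With so many queries, $O((d+\log(1/\delta))/\epsilon^2)$ examples suffice in the agnostic case and $O((d+\log(1/\delta))/\epsilon)$ in the realizable case, for every $k$. We also attain the optimal first-order rate between these cases. The agnostic query bound is optimal for $k\le1/\epsilon$, and for one family the optimal number of queries is $\log_2(1/\epsilon)\pm O(1)$. For learners that may abstain but make no queries, we show that the worst-case realizable sample complexity is $\Theta((kd+\log(1/\delta))/\epsilon)$.

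## 1 Introduction

A robustness guarantee refers to a perturbation type, which specifies the changes an adversary may make to each input. The designer of a classifier usually knows this type only in part. She may expect norm balls, for example, while being unsure of both the norm and the radius.

Lechner, Pathak and Urner [2023], henceforth LPU, model this by a known class $\mathcal U$ that contains the true type $u^*$. They prove that every VC class is learnable in the realizable case if $\mathcal U$ is totally ordered. Agnostic learning, and learning with a union of $k$ totally ordered classes, are impossible from samples alone. LPU restore learnability in both cases with a perfect attack oracle, and in the realizable case also with abstention.

In this work we determine how much of these resources is needed. Our main result is that very few attack queries give the same risk bound as complete knowledge of $u^*$. The learner does not use the oracle to minimize the empirical robust risk. It uses a first sample to build a short list of *envelopes*, one of which contains $u^*$ and is hardly more difficult to defend against. The oracle then serves only to test containment in these envelopes.

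Abstention is more expensive: it multiplies the VC dimension by $k$, and this factor cannot be avoided.

### 1.1 Related work

For a known perturbation type, Montasser, Hanneke and Srebro [2019] proved that VC classes are robustly learnable, with a bound that can be exponential in $d$. Montasser [2026] and Hanneke and Shaeiri [2026] obtained the optimal realizable rate by bagging robust empirical risk minimizers. The latter also obtained the optimal first-order agnostic rate. We build on their *binomial bagging*, and on the prefix averaging of Aden-Ali et al. [2023]. Lemmas 1–3 are their arguments in the form we need, and Theorem 1 is a short consequence. Those works assume that robust risk minimization for the true type is available, which is what our learner lacks.

For an entirely unknown type, Montasser, Hanneke and Srebro [2021] bound the number of attack queries through the Littlestone dimension, and Montasser [2026] improves the dependence on $d$ in that bound. The Littlestone dimension is infinite already for thresholds. Ashkezari [2026] treats finite classes of types in an online model. For the setting studied here, the best previous bounds we know of are those of LPU.

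We take the closure of a hypothesis class from LPU and from Lechner, Urner and Ben-David [2023], and the unanimous vote from LPU. The induction in Lemma 5 is in the style of Maurey [1991] and Talagrand [1995]. Lemma 6 adapts the halving strategy for membership queries of Hegedűs [1995].

### 1.2 Overview of results

Section 2 gives the setting and the tools for a known type. Section 3 treats a totally ordered class, or *chain*, and Section 4 treats unions of $k$ chains. The table compares orders of magnitude at constant confidence.

| Setting | LPU: examples | LPU: queries | Here: examples | Here: queries |
|---|---|---|---|---|
| One chain, realizable | $d2^d/\epsilon$ | none | $d/\epsilon$ | none |
| One chain, agnostic | $m=d2^d/\epsilon^2$ | $m^2$ | $d/\epsilon^2$ | $\log_2\frac1\epsilon+O(1)$ |
| $k$ chains, realizable | $\frac{d2^d\log k}{\epsilon}+\frac{\log k\log(1/\epsilon)}{\epsilon^2}$ | $\frac{\log^2k\log^2(1/\epsilon)}{\epsilon^4}$ | $d/\epsilon$ | $k+\log\frac1\epsilon$ |
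| $k$ chains, agnostic | $m=\frac{d2^d\log k}{\epsilon^2}$, plus a selection step | $km^2$, plus a selection step | $d/\epsilon^2$ | $k+\log\frac1\epsilon$ |
| $k$ chains, realizable, abstention | $d2^dk^2\log k/\epsilon$ | none | $kd/\epsilon$ | none |

The first two rows are Theorems 1 and 2. The next two follow from Theorem 3, our main result. Observations 1 and 2 give lower bounds on the number of queries. For $k>1/\epsilon$, Theorem 4 matches them up to logarithmic factors. The last row is Theorem 5, and Theorem 6 shows that it is tight.

## 2 Setup

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$. A *perturbation type* is a map $u:\mathcal X\to2^{\mathcal X}$ with $x\in u(x)$. We write $u\subseteq v$ for pointwise inclusion and $\mathrm{id}$ for the type $x\mapsto\{x\}$. For $g:\mathcal X\to[0,1]$ put
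$$\ell^u(g,x,y)=\sup_{z\in u(x)}|g(z)-y|.$$
This is convex in $g$, and for binary $g$ it is the usual adversarial loss. Its expectation is $\mathcal L^u_P(g)$, and $\mathrm{opt}^u_P=\inf_{h\in\mathcal H}\mathcal L_P^u(h)$. For a finite sample $S$, put
$$\mathrm{err}^u(S)=\min_{h\in\mathcal H}\sum_{(x,y)\in S}\ell^u(h,x,y),\qquad \mathrm{opt}^u_S=\mathrm{err}^u(S)/|S|.$$
A classifier is *$u$-robust at $x$* if it is constant on $u(x)$. It *$u$-fits* $S$ if it has zero $u$-loss on $S$.

A predictor $f:\mathcal X\to\{0,1,\star\}$ may abstain by outputting $\star$. Its *adversarial abstention loss* at $(x,y)$ is $1$ if $f(x)\neq y$ or if $f(z)=1-y$ for some $z\in u(x)$, and is $0$ otherwise.

**Uncertain perturbation type.** The learner knows $\mathcal H$ and a class $\mathcal U$. It is evaluated on an unknown $u^*\in\mathcal U$.

**Definition 1** (LPU). *Write $u\preceq_{\mathcal H}u'$ if, for every $x$, each $h\in\mathcal H$ that is $u'$-robust at $x$ is also $u$-robust at $x$. A* chain *is a class of types totally ordered by $\preceq_{\mathcal H}$.*

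If $u\preceq_{\mathcal H}u'$, then $\ell^u(h,x,y)\le\ell^{u'}(h,x,y)$ for all $h\in\mathcal H$. A family nested under inclusion is a chain for every $\mathcal H$, but a chain need not be nested.

**Resources and learnability.** For all $P$ and $u^*\in\mathcal U$, the learner must reach $u^*$-risk at most $\mathrm{opt}^{u^*}_P+\epsilon$ with probability $1-\delta$. In the *realizable case* it is promised that $\mathrm{opt}_P^{u^*}=0$, which implies $\mathrm{err}^{u^*}(S)=0$ almost surely.

A *perfect attack oracle* receives a binary classifier $f$ and a point $x$. It reports that $f$ is $u^*$-robust at $x$, or returns some $z\in u^*(x)$ with $f(z)\ne f(x)$. In particular, for any set $B\ni x$, one query with the indicator of $B$ decides whether $u^*(x)\subseteq B$.

**Assumptions and conventions.** Let $\bar{\mathcal H}$ be the closure of $\mathcal H$ in the compact space $\{0,1\}^{\mathcal X}$. It has the same restrictions to finite sets as $\mathcal H$, and so the same VC dimension. The classifiers that $u$-fit a given sample form a closed set.

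LPU assume that maximally robust empirical risk minimizers exist. For our query bounds we use the following consequence of their assumption, for each chain $\mathcal C$ under consideration.

> **(A)** For every finite $S$, there is one $h\in\mathcal H$ that $u$-fits $S$ for all $u\in\mathcal C$ with $\mathrm{err}^u(S)=0$.

Finite chains satisfy (A). By compactness, all chains do if $\mathcal H$ is closed. For chains nested under inclusion, (A) is no restriction, since we may learn $\bar{\mathcal H}$ in place of $\mathcal H$. None of our sample bounds needs (A); see Appendix A.

We do not restrict computation. We assume that the functions that arise are measurable, which is automatic for countable $\mathcal X$. Constants denoted $C$ or hidden in $O(\cdot)$ are universal.

Given $\gamma,\delta\in(0,1/2)$, let $n$ be the least multiple of $3$ with $n\ge(d+\ln(1/\delta))/\gamma$. We write
$$a\lessapprox b\quad\text{for}\quad a\le b+O\big(\sqrt{b\gamma}+\gamma\big).$$
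This is equivalent to $\sqrt a\le\sqrt b+O(\sqrt\gamma)$, so the relation can be chained a bounded number of times. It holds whenever $a\le(1+C\alpha)b+C\gamma/\alpha$ for $\alpha=\min\{1/4,\sqrt{\gamma/b}\}$. *With high probability* means with probability $1-O(\delta)$. Rescaling $\delta$ changes $n$ by only a constant factor.

**Tools for a known type.** Let $A$ map finite multisets of examples to classifiers. Its *bagged score* on $S$ is $g_S(z)=\mathbb E_T[A(T)(z)]$, where $T$ keeps each example of $S$ independently with probability $1/2$. For $S=(Z_1,Z_2,\dots)$, let $S_{\le t}$ be the prefix of length $t$, and let $S^{-i}$ be $S$ without $Z_i$. The next three lemmas are proved in Appendix B.

**Lemma 1.** *Let $A$ take values in a class of VC dimension at most $d$. Suppose that, for each $T\subseteq S$, the total $v$-loss of $A(T)$ on $T$ is at most $\mathrm{err}^v(T)$. Then for all $\alpha>0$,*
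$$\sum_i\big(\ell^v(g_{S^{-i}},Z_i)-\alpha\big)_+\le\mathrm{err}^v(S)+Cd/\alpha .$$

**Lemma 2.** *Let $\phi(S,Z)\in[0,1]$ be invariant under reordering $S$, let $\alpha\in(0,1]$, and let $S\sim P^{2s}$. Put*
$$\rho_t=\mathbb E_{Z\sim P}\,\phi(S_{\le t-1},Z),\qquad \beta_t=\frac1t\sum_{i\le t}\phi(S_{\le t}^{-i},Z_i).$$
*With probability at least $1-2\delta$,*
$$\sum_{t=s+1}^{2s}\rho_t\le e^\alpha\sum_{t=s+1}^{2s}\beta_t+\frac{4\ln(1/\delta)}\alpha.$$

**Lemma 3.** *There is a learner $\mathrm{Bag}_v$ that accesses $v$ only through the sets $v(x)$ at its sample points and has the following guarantee. For every fixed $v$, $P$ and $\tau\ge0$, with high probability over $S\sim P^n$,*
$$\mathrm{opt}_S^v\le\tau\quad\Longrightarrow\quad\mathcal L_P^v(\mathrm{Bag}_v(S))\lessapprox\tau .$$

Lemma 3 is stated for the empirical optimum because we will have no control over the population optimum of an envelope.

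## 3 Learning with one totally ordered class

We begin with the realizable case, which needs no queries.

**Theorem 1.** *If $\mathcal U$ is a chain, then $\mathcal H$ is learnable with respect to $\mathcal U$ in the realizable case from $O((d+\log(1/\delta))/\epsilon)$ examples.*

*Proof.* For a sample $T$, the sets $\{h\in\mathcal H: h\ u\text{-fits }T\}$, $u\in\mathcal U$, are nested. By compactness, the closures of the nonempty ones have a common element $A(T)\in\bar{\mathcal H}$. If all are empty, choose $A(T)\in\mathcal H$ arbitrarily. The rule $A$ does not depend on $u^*$, yet $A(T)$ $u^*$-fits $T$ whenever $\mathrm{err}^{u^*}(T)=0$.

Let $f_S=\mathbb 1[g_S\ge1/2]$. Wherever $f_S$ has loss $1$, the score $g_S$ has loss at least $1/2$. Lemma 1 with $\alpha=1/4$ therefore gives
$$\sum_i\ell^{u^*}(f_{S^{-i}},Z_i)=O(d)\qquad\text{whenever }\mathrm{err}^{u^*}(S)=0. \tag{1}$$
Given $2s$ examples, output the majority vote of the classifiers $f_{S_{\le t-1}}$, $s<t\le2s$. By Lemma 2 with $\alpha=1$, their average risk is $O((d+\log(1/\delta))/s)$ with high probability. A perturbation that defeats the vote defeats at least half of the voters, so the risk of the vote is at most twice this average. $\square$

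For the agnostic case we replace the unknown type by an outer approximation.

**Definition 2** (Envelope). *Let $D$ be a nonempty subset of a chain. Let $\mathcal H_{D,x}$ consist of the $h\in\mathcal H$ that are $u$-robust at $x$ for all $u\in D$. The* envelope *of $D$ is the type*
$$v_D(x)=\{z: h(z)=h(x)\text{ for all }h\in\mathcal H_{D,x}\}.$$

**Lemma 4.** *Envelopes have the following properties.*

1. *Every $u\in D$ satisfies $u\subseteq v_D$. If $D\subseteq D'$, then $v_D\subseteq v_{D'}$.*
2. *For any types $u\preceq_{\mathcal H}u'$, if $u'(x)\subseteq v_D(x)$ then $u(x)\subseteq v_D(x)$.*
3. *Under (A), $\mathrm{err}^{v_D}(S)\le\max_{u\in D}\mathrm{err}^u(S)$ for every finite $S$.*

*Proof.* We have $u(x)\subseteq v_D(x)$ exactly when all members of $\mathcal H_{D,x}$ are $u$-robust at $x$. Moreover, $\mathcal H_{D,x}$ shrinks as $D$ grows. This gives parts 1 and 2.

For part 3, the families $\{T\subseteq S:\mathrm{err}^u(T)=0\}$, $u\in D$, are nested and finite in number. The smallest contains a set $T$ that omits at most $\max_{u\in D}\mathrm{err}^u(S)$ examples. By (A), one $h\in\mathcal H$ $u$-fits $T$ for all $u\in D$. This $h$ also $v_D$-fits $T$. $\square$

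We will choose $D$ from data, so a small empirical optimum has to carry over to a fresh sample. Uniform convergence does not give this, since the robust loss class can have infinite VC dimension. The next lemma, proved in Appendix B.4, compares the two samples directly.

**Lemma 5** (Transfer). *Fix a chain $\mathcal C$, a number $\tau\ge0$ and $\alpha\in(0,1]$. Let $S_1\sim P^{2n}$ and $S_2\sim P^n$ be independent. With probability at least $1-2\delta$, every $u\in\mathcal C$ with $\mathrm{opt}^u_{S_1}\le\tau$ satisfies*
$$\mathrm{opt}^u_{S_2}\le(1+\alpha)\tau+\frac{2\ln(1/\delta)}{\alpha n}.$$

From now on $S_1$ and $S_2$ are as in this lemma. Let $L=\lceil\gamma^{-1/2}\rceil$, and call the numbers $l^2\gamma$, $l=0,\dots,L$, the *levels*. Their square roots have spacing $\sqrt\gamma$, and the top level is at least $1$. Apply Bernstein's inequality to one hypothesis of risk at most $\mathrm{opt}_P^{u^*}+\gamma$. This gives a nonrandom level $\tau^*$ such that
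$$\tau^*\lessapprox\mathrm{opt}_P^{u^*}\qquad\text{and, with high probability,}\qquad\mathrm{opt}^{u^*}_{S_1}\le\tau^*. \tag{2}$$

For a chain $\mathcal C$ and a level $\tau$, let $D_\tau=\{u\in\mathcal C:\mathrm{opt}_{S_1}^u\le\tau\}$. If it is nonempty, let $v_\tau$ be its envelope. For each fixed $\mathcal C$ and $\tau$, with high probability either $D_\tau$ is empty or
$$\mathrm{opt}^{v_\tau}_{S_2}\lessapprox\tau\qquad\text{and}\qquad\mathcal L_P^{v_\tau}\big(\mathrm{Bag}_{v_\tau}(S_2)\big)\lessapprox\tau. \tag{3}$$
The first bound follows from Lemma 5 and part 3 of Lemma 4. The second follows from Lemma 3, applied conditionally on $S_1$.

**Theorem 2.** *Let $\mathcal U$ be a chain satisfying (A). There is a learner that uses $O((d+\log(1/\delta))/\gamma)$ examples and $\frac12\log_2(1/\gamma)+O(1)$ attack queries, and whose output $f$ satisfies $\mathcal L^{u^*}_P(f)\lessapprox\mathrm{opt}_P^{u^*}$ with probability $1-\delta$. In particular, $O((d+\log(1/\delta))/\epsilon^2)$ examples and $\log_2(1/\epsilon)+O(1)$ queries suffice for agnostic learning.*

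*Proof.* We first show that one query decides whether $u^*\in D_\tau$. We may assume $D_\tau\ne\emptyset$ and $\tau<1$. By Lemma 4, there are $h\in\mathcal H$ and $T\subseteq S_1$ with $|T|\ge(1-\tau)|S_1|$ such that $h$ $u$-fits $T$ for all $u\in D_\tau$. Conversely, if $h$ is $u$-robust at all points of $T$, then $u\in D_\tau$. Hence
$$D_\tau=\bigcap_{(x,y)\in T}\{u\in\mathcal U: h\text{ is }u\text{-robust at }x\}.$$
This is a finite intersection of nested sets, so it equals one of them. The corresponding query $(h,x)$ decides membership.

Binary search finds the least level $\hat\tau$ with $u^*\in D_{\hat\tau}$ in $\lceil\log_2(L+1)\rceil$ queries. Output $\mathrm{Bag}_v(S_2)$ for $v=v_{\hat\tau}$.

By (2), with high probability $u^*\subseteq v\subseteq v_{\tau^*}$. Then (3), used only at level $\tau^*$, gives $\mathrm{opt}^v_{S_2}\lessapprox\tau^*$. Since $v$ is independent of $S_2$, Lemma 3 yields the risk bound. For the last statement, take $\gamma$ to be a small constant times $\epsilon^2$. $\square$

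The number of queries is optimal up to an additive constant.

**Observation 1.** *For every $\epsilon\le1/6$ there are a class of VC dimension $1$ and a finite chain for which agnostic learning with $\delta\le1/2$ requires at least $\log_2(1/\epsilon)-4$ queries, whatever the sample size.*

*Proof.* Let $M=\lfloor1/(6\epsilon)\rfloor$ and $\mathcal X=\{0,\dots,M\}$. For $j\in\mathcal X$, let $h_j(x)=\mathbb 1[x>j]$, let $u_j(0)=\{0,\dots,j\}$, and let $u_j(x)=\{x\}$ for $x\ge1$. Give mass $2\epsilon$ to each $(x,1)$ with $x\ge1$, and the remaining mass, at least $2/3$, to $(0,0)$.

Under $u_j$, the risk of $h_j$ is $2\epsilon j\le1/3$. A successful predictor must therefore vanish on $\{0,\dots,j\}$. This already costs $2\epsilon j$, so it must equal $1$ elsewhere. Thus the output determines $j$.

Let the oracle return the least successful perturbation. Then each query has at most two possible answers as $j$ varies. The sample carries no information on $j$, so with $q$ queries the success probability for uniform $j$ is at most $2^q/(M+1)$. Hence $2^q\ge1/(12\epsilon)$. $\square$

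## 4 Beyond one totally ordered class

Throughout this section, $\mathcal U=\mathcal U_1\cup\dots\cup\mathcal U_k$ is a union of $k$ chains.

### 4.1 Learning with the standard adversarial loss

We now prove our main result. Its risk bound is the one that Hanneke and Shaeiri [2026] obtain for a known type. That bound is optimal in the worst case already for $\mathcal U=\{\mathrm{id}\}$ [Devroye et al., 1996, Chapter 14].

**Theorem 3.** *Let $\mathcal U$ be a union of $k$ chains satisfying (A), and let $\gamma,\delta\in(0,1/2)$. There is a learner that uses $O((d+\log(1/\delta))/\gamma)$ examples and $O(k+\log(1/\gamma))$ attack queries and has the following guarantee. For all $P$ and $u^*\in\mathcal U$, with probability $1-\delta$ its output $f$ satisfies*
$$\mathcal L_P^{u^*}(f)\le\mathrm{opt}_P^{u^*}+O\Big(\sqrt{\gamma\,\mathrm{opt}_P^{u^*}}+\gamma\Big).$$
*In particular, with $O(k+\log(1/\epsilon))$ queries, the sample complexity is $O((d+\log(1/\delta))/\epsilon^2)$ in the agnostic case and $O((d+\log(1/\delta))/\epsilon)$ in the realizable case.*

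A separate binary search in each chain would multiply the logarithm by $k$. The following lemma avoids this.

**Lemma 6.** *Consider $N$ questions of the form "is $u^*(x)\subseteq v(x)$?", where each $v$ is an envelope. All their answers can be determined with at most $3k+2\log_2(k(N+1))$ queries.*

*Proof.* Let $Y(u)$ be the set of questions whose answer is yes when $u^*=u$. By part 2 of Lemma 4, these sets are nested along each chain. So there are at most $k(N+1)$ pairs $(i,Y(u))$ with $u\in\mathcal U_i$. Maintain the set $V$ of pairs consistent with the answers received.

Suppose that some chain $i$ still has sets $Y_0\subsetneq\dots\subsetneq Y_r$ in $V$, with $r\ge1$. Choose $q_a\in Y_a\setminus Y_{a-1}$ for $a=1,\dots,r$, and let $\mu_a$ be the majority answer to $q_a$ over all of $V$. Put $\mu_0=\text{yes}$ and $\mu_{r+1}=\text{no}$. For some $a$ we have $\mu_a=\text{yes}$ and $\mu_{a+1}=\text{no}$. Ask those of $q_a,q_{a+1}$ that exist.

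If an answer differs from the majority answer, at least half of $V$ is removed. Otherwise, only $Y_a$ survives in chain $i$. The first outcome occurs at most $\log_2(k(N+1))$ times and the second at most $k$ times.

When each chain has at most one set left, repeatedly ask a question on which two remaining sets differ. Fewer than $k$ such queries determine $Y(u^*)$. $\square$

*Proof of Theorem 3.* Use $S_1$ to form the envelopes for all chains and levels with nonempty $D_\tau$. Call them $v_j$, with levels $\tau_j$. There are at most $K=k(L+1)$ of them. Let $j^*$ denote the pair consisting of a fixed chain that contains $u^*$ and the level $\tau^*$. By (2), with high probability $v_{j^*}$ exists and $u^*\subseteq v_{j^*}$. The learner distinguishes two cases, according to whether it can afford a union bound over the envelopes.

**Case 1: $\ln K>d+\ln(1/\delta)$.** Define the type
$$w(x)=\bigcap\{v_j(x): u^*(x)\subseteq v_j(x)\},$$
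where an empty intersection is $\mathcal X$. It depends only on $S_1$ and $u^*$, and with high probability $u^*\subseteq w\subseteq v_{j^*}$.

The learner does not know $w$. However, the values of $w$ on $S_2$ are determined by at most $Kn$ containment questions. The learner answers them by Lemma 6 and outputs $f=\mathrm{Bag}_w(S_2)$. In this case $n=O(\log K/\gamma)$, so the number of queries is $O(k+\log(Kn))=O(k+\log(1/\gamma))$.

Applying (3) to $j^*$ alone gives $\mathrm{opt}^w_{S_2}\le\mathrm{opt}_{S_2}^{v_{j^*}}\lessapprox\tau^*$. Lemma 3, applied conditionally on $S_1$, then gives
$$\mathcal L_P^{u^*}(f)\le\mathcal L_P^w(f)\lessapprox\tau^*\lessapprox\mathrm{opt}_P^{u^*}.$$

**Case 2: $\ln K\le d+\ln(1/\delta)$.** Define $n$ with $\delta/K$ in place of $\delta$, which increases it by at most a constant factor. Let $f_j=\mathrm{Bag}_{v_j}(S_2)$. By (3) and a union bound, with high probability
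$$\mathcal L_P^{v_j}(f_j)\lessapprox\tau_j\quad\text{for all }j. \tag{4}$$

Draw fresh points $x_1,\dots,x_n$, and put $B_j(u)=\{t: u(x_t)\not\subseteq v_j(x_t)\}$. For fixed $i$ and $j$, the sets $B_j(u)$, $u\in\mathcal U_i$, are nested. If some of them have more than $\gamma n$ elements, choose an index $t_{ij}$ in the smallest such set.

Say that $j$ *passes* if $u^*(x_{t_{ij}})\subseteq v_j(x_{t_{ij}})$ for every $i$ for which $t_{ij}$ is defined. There are at most $kK$ questions here, so Lemma 6 finds all passing indices with $O(k+\log(1/\gamma))$ queries. Output $f_j$ for a passing $j$ of least level, or any classifier if none passes.

Every passing $j$ has $|B_j(u^*)|\le\gamma n$. Otherwise $B_j(u^*)$ would contain $t_{ij}$ for a chain $\mathcal U_i$ containing $u^*$. On the other hand, if $P[u^*(x)\not\subseteq v_j(x)]>8\gamma$, Chernoff's bound shows that $|B_j(u^*)|\le\gamma n$ has probability at most $e^{-\gamma n}\le\delta/K$. Thus, with high probability, every passing $j$ satisfies
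$$\mathcal L_P^{u^*}(f_j)\le\mathcal L_P^{v_j}(f_j)+8\gamma\lessapprox\tau_j.$$
Since $j^*$ passes, the chosen level is at most $\tau^*$. This proves the risk bound.

Finally, take $\gamma$ to be a small constant times $\epsilon^2$ in the agnostic case, and a small constant times $\epsilon$ in the realizable case. $\square$

The linear dependence on $k$ is necessary, even under realizability.

**Observation 2.** *Let $r=\min\{k,\lceil1/\epsilon\rceil-2\}\ge2$. There are a class of VC dimension $1$ and a class of $r$ types for which realizable learning without abstention, with $\delta\le1/2$, requires at least $r/2-1$ queries, whatever the sample size.*

*Proof.* Let $\mathcal X=\{x_0,x_1,\dots,x_r,z_1,\dots,z_r\}$, and let $P$ be uniform on $(x_0,0),(x_1,1),\dots,(x_r,1)$. For $j=1,\dots,r$ put
$$u_j(x_j)=\{x_j,z_j\},\qquad u_j(x_0)=\{x_0\}\cup\{z_l:l\ne j\},$$
with singletons elsewhere. Exactly one classifier $h_j$ has zero $u_j$-risk, and it satisfies $h_j(z_l)=\mathbb 1[l=j]$. Let $\mathcal H=\{h_1,\dots,h_r\}$. Since $1/(r+1)>\epsilon$, a successful learner must output $h_j$.

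Let the oracle return the successful perturbation $z_l$ of least index. Every query then has a default answer, which is given for all but at most one $j$. Fix the sample and the learner's random bits. With $q$ queries, all but $q$ values of $j$ receive only default answers and lead to the same output. For uniform $j$, the success probability is therefore at most $(q+1)/r$. $\square$

Observations 1 and 2 show that, for small $\epsilon$ and $k\le1/\epsilon$, the worst-case agnostic query complexity is $\Theta(k+\log(1/\epsilon))$. Theorem 3 attains it simultaneously with the optimal sample size. For larger $k$, the lower bound $\Omega(1/\epsilon)$ is tight up to logarithmic factors.

**Theorem 4.** *Under the assumptions of Theorem 3, agnostic learning is possible with*
$$O\Big(\frac{d+\log(k/(\epsilon\delta))}{\epsilon^2}\Big)\text{ examples and }O\Big(\frac{\log(1/\epsilon)\log(k/(\epsilon\delta))}{\epsilon}\Big)\text{ queries.}$$
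*In the realizable case, $\epsilon^2$ can be replaced by $\epsilon$ in the sample bound.*

The proof, in Appendix B.5, runs exponential weights over the envelopes. Montasser et al. [2021] combined weighted majority with an attack oracle to reach twice the optimal risk. We avoid the factor two because the level of each envelope is known before any query is made.

### 4.2 Learning with the adversarial abstention loss

We now remove the oracle and allow abstention. The upper bound holds for a larger class, in which the adversary combines one type from each chain. Let $\mathcal U^\vee\supseteq\mathcal U$ consist of the types
$$x\mapsto u_1(x)\cup\dots\cup u_k(x),\qquad u_i\in\mathcal U_i\cup\{\mathrm{id}\}.$$
This includes balls with a separate unknown radius in each of $k$ regions, as in Appendix C of LPU. We do not need their additional assumption on the VC dimension of the loss class.

**Theorem 5.** *In the realizable case, $\mathcal H$ is learnable with abstention with respect to $\mathcal U^\vee$ from $O((kd+\log(1/\delta))/\epsilon)$ examples and no queries.*

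*Proof.* Write $u^*=u_1\cup\dots\cup u_k$. Each $\mathcal U_i\cup\{\mathrm{id}\}$ is a chain, and $P$ is realizable for each $u_i$. Run the learner of Theorem 1 for each of these chains on the same $2s$ examples. Denote its intermediate classifiers by $f_S^i$ and its output by $f^i$. Let $f$ predict the common value of $f^1,\dots,f^k$ where they agree, and abstain elsewhere.

Suppose $\ell^{u_i}(f^i,x,y)=0$ for all $i$. Then $f(x)=y$. Each $z\in u^*(x)$ lies in some $u_i(x)$, so $f^i(z)=y$ and $f(z)\in\{y,\star\}$. The abstention loss of $f$ is therefore at most $\max_i\ell^{u_i}(f^i,x,y)$.

Put $\phi(S,Z)=\max_i\ell^{u_i}(f^i_S,Z)$. Since each $f^i$ is a majority vote,
$$\max_i\ell^{u_i}(f^i,Z)\le\frac2s\sum_{t=s+1}^{2s}\phi(S_{\le t-1},Z).$$
By (1), the quantities of Lemma 2 satisfy $\beta_t=O(kd/s)$. One application of that lemma with $\alpha=1$ bounds the abstention risk by $O((kd+\log(1/\delta))/s)$. $\square$

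One might hope for $d\log k$ or $d+k$ in place of $kd$, at least when $\mathcal U$ is finite. The product is necessary even then.

**Theorem 6.** *For all $k\ge1$ and $d\ge2$, there are a class of VC dimension at most $d$ and a class of $k$ types with the following property. For all $\epsilon\le1/16$ and $\delta<1/14$, realizable learning with abstention and without queries requires $\Omega((kd+\log(1/\delta))/\epsilon)$ examples.*

*Proof.* Let $b=d-1$ and $\mathcal X=\mathbb N\times\{0,\dots,k\}$. We call the coordinates *column* and *layer*. Let $u_i(a,0)=\{(a,0),(a,i)\}$, with singletons elsewhere. For $1\le i\le k$ and $B\subseteq\mathbb N$ with $|B|\le b$, let $h_{i,B}$ be $0$ on layer $0$, the indicator of $B$ on layer $i$, and $1$ on all other layers.

A shattered set avoids layer $0$. It also lies within one layer, since no hypothesis has zeros in two positive layers. On a layer, each hypothesis is identically $1$ or has at most $b$ ones. So the VC dimension is at most $b+1=d$.

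Suppose the learner uses $m\le kb/(64\epsilon)$ examples. Let $N=2m+4kb$, and choose disjoint $b$-subsets $B_1,\dots,B_k$ of $[N]$ uniformly at random. Let $P$ spread mass $8\epsilon$ uniformly over the points $(a,i)$ with $a\in B_i$, labeled $1$. Let it spread the remaining mass uniformly over the points $(a,0)$ with $a\in[N]\setminus\bigcup_iB_i$, labeled $0$. For every $i$, the hypothesis $h_{i,B_i}$ has zero $u_i$-risk. Choose $u^*$ uniformly and independently.

By Markov's inequality, with probability at least $1/2$ the sample has at most $kb/4$ positive examples. Condition on such a sample and on the learner's random bits, which fixes the output $f$. Let $W\subseteq[N]$ be the set of unseen columns. All tuples $(B_1,\dots,B_k)$ consistent with the sample are equally likely. So the unseen part of each $B_i$ is a uniform subset of $W$ of known size. Call layer $i$ *exposed* if $f(a,i)=1$ for more than half of the columns $a\in W$.

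If layer $i$ is exposed, then $u_i$ defeats $f$ at no fewer than $(N-m)/2-kb=N/4$ negative support points. The $u_i$-abstention risk is then at least $1/8>\epsilon$. Hence, if at least $k/4$ layers are exposed, the conditional failure probability is at least $1/4$.

Otherwise, the unexposed layers contain at least $3kb/4-kb/4=kb/2$ unseen positive support points. In expectation, $f\ne1$ on at least half of these, and so on at least a quarter of all $kb$ positive points. That fraction exceeds $1/8$ with probability at least $1/7$, in which case the risk exceeds $\epsilon$.

The overall failure probability is thus at least $1/14$, which gives the term $kd/\epsilon$.

For the other term, give mass $1-2\epsilon$ to the point $(2,1)$ with label $0$, and mass $2\epsilon$ to $(1,1)$ with a label chosen once at random. Both choices are realizable. The learner fails with probability at least $\frac12(1-2\epsilon)^m$, so $m=\Omega(\log(1/\delta)/\epsilon)$. $\square$

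On this example, Theorem 3 shows that $O(k+\log(1/\epsilon))$ queries save a factor of order $k$ in examples at constant confidence, and also remove the need to abstain.

## 5 Conclusion

If the true perturbation type lies in one of $k$ chains, then $O(k+\log(1/\epsilon))$ attack queries give the same worst-case rates as knowing it. If abstention takes the place of queries, the VC dimension is multiplied by a factor of order exactly $k$.

Two gaps in the query complexity remain. For $k>1/\epsilon$, our bounds differ by logarithmic factors. In the realizable case, we do not know whether a learner with optimal sample size needs the additive $\log(1/\epsilon)$. It would also be useful to know when envelopes can be computed efficiently.

## A Sample bounds without Assumption (A)

Theorems 1 and 5 do not use (A). The sample and risk bounds of Theorem 3, and hence those of Theorems 2 and 4, also hold without it if more queries are allowed.

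Replace $v_D$ by the pointwise union of the types in $D$. In the proof of part 3 of Lemma 4, compactness supplies an $h\in\bar{\mathcal H}$ that $u$-fits $T$ for all $u\in D$. So that part holds with its left side computed over $\bar{\mathcal H}$. Now follow Case 1 of Theorem 3 for every $K$, run $\mathrm{Bag}$ over $\bar{\mathcal H}$, and ask all of the at most $Kn$ containment questions directly. The risk analysis is unchanged.

## B Proofs

### B.1 Proof of Lemma 1

Write $Z_i=(x_i,y_i)$. Fix a set $B$ of indices and points $z_i\in v(x_i)$ for $i\in B$. Let $e_i=\mathbb 1[A(T)(z_i)\ne y_i]$ and $\sigma_i=\mathbb 1[i\notin T]-\mathbb 1[i\in T]$. The $\sigma_i$ are independent uniform signs, and
$$\sum_{i\in B}|g_{S^{-i}}(z_i)-y_i|=\sum_{i\in B}\mathbb E[e_i\mid i\notin T]=2\,\mathbb E\sum_{i\in B\cap T}e_i+2\,\mathbb E\sum_{i\in B}\sigma_ie_i .$$
The first term is at most $2\,\mathbb E\,\mathrm{err}^v(T)\le\mathrm{err}^v(S)$, by comparison with a minimizer for $S$.

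The vectors $(e_i)_{i\in B}$ lie in a fixed set of VC dimension at most $d$. The Rademacher bound for such a set, $\mathbb E\sup_e\sum_{i\in B}\sigma_ie_i=O(\sqrt{d|B|})$ [Devroye and Lugosi, 2001, Chapters 3–4], bounds the second term by $\alpha|B|+Cd/\alpha$.

Take the supremum over the $z_i$, and let $B$ be the set of indices whose loss exceeds $\alpha$. $\square$

### B.2 Proof of Lemma 2

A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{\theta\xi}\le\exp((e^\theta-1)\mathbb E\xi)$ for every real $\theta$. Let $\xi_t=\phi(S_{\le t-1},Z_t)$. Given the past, its mean is $\rho_t$. Iterating the inequality with $\theta=-\alpha$ and applying Markov's inequality gives, with probability $1-\delta$,
$$(1-e^{-\alpha})\sum_t\rho_t\le\alpha\sum_t\xi_t+\ln(1/\delta). \tag{5}$$

Next, condition on the multiset of $Z_1,\dots,Z_t$ and on $Z_{t+1},\dots,Z_{2s}$. This determines $\xi_{t+1},\dots,\xi_{2s}$ and $\beta_t,\dots,\beta_{2s}$, and the conditional mean of $\xi_t$ is $\beta_t$. The same argument in reverse time, with $\theta=\alpha$, gives with probability $1-\delta$
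$$\alpha\sum_t\xi_t\le(e^\alpha-1)\sum_t\beta_t+\ln(1/\delta).$$
Combine the two bounds and use $1-e^{-\alpha}\ge\alpha/2$. $\square$

### B.3 Proof of Lemma 3

**The learner.** Let $n=3s$. Let $A(T)$ be the first minimizer of the empirical $v$-loss in a fixed well-ordering of $\mathcal H$, and put $g=\frac1s\sum_{t=s+1}^{2s}g_{S_{\le t-1}}$. For $\theta\in[0,1]$, let
$$E_\theta=\{(x,y):\ell^v(g,x,y)\ge|\theta-y|\}.$$
Outside $E_\theta$, the classifier $\mathbb 1[g>\theta]$ has zero $v$-loss. Choose $\hat\theta$ to minimize the frequency of $E_\theta$ among the last $s$ examples, and output $\mathbb 1[g>\hat\theta]$. This uses $v$ only at sample points.

**A good threshold exists.** Let $\alpha=\min\{1/4,\sqrt{\gamma/\tau}\}$ and $p=\mathrm{opt}_S^v$. Condition on the multiset $S$, fix a minimizer for it, and let $X_t$ count the losses of that minimizer on $S_{\le t}$.

Moment generating functions for sampling without replacement are bounded by those for sampling with replacement [Hoeffding, 1963, Theorem 4]. Hence $\mathbb Ee^{\alpha X_t}\le\exp((e^\alpha-1)tp)$. For $t\ge s$, Jensen's inequality gives $\mathbb Ee^{\alpha sX_t/t}\le\exp((e^\alpha-1)sp)$. By convexity, the same bound holds with $sX_t/t$ replaced by its average over $s<t\le2s$. So, with probability $1-\delta$,
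$$\sum_{t=s+1}^{2s}X_t/t\le e^\alpha sp+\ln(1/\delta)/\alpha .$$

Apply Lemma 2 to $\phi(S,Z)=(\ell^v(g_S,Z)-\alpha)_+$. Lemma 1 gives $\beta_t\le X_t/t+Cd/(\alpha s)$. By convexity, with high probability
$$\mathbb E_Z(\ell^v(g,Z)-\alpha)_+\le e^{2\alpha}p+C\gamma/\alpha.$$
The left side is at least $\int_\alpha^{1-\alpha}P(E_\theta)\,d\theta$. Thus, if $p\le\tau$, some $\theta$ satisfies
$$P(E_\theta)\le\tau':=\frac{e^{2\alpha}\tau+C\gamma/\alpha}{1-2\alpha}\lessapprox\tau .$$

**The chosen threshold is good.** Condition on the first $2s$ examples, and suppose that such a $\theta$ exists. Put $M=\min\{1,C_1(\tau'+\gamma)\}$ for a large constant $C_1$. The constants hidden below do not depend on $C_1$. By Bernstein's inequality, with high probability the frequency of $E_\theta$, and so that of $E_{\hat\theta}$, is at most $\tau'+O(\sqrt{M\gamma})$.

The parts of the events $E_\theta$ with a given label are level sets of one real random variable. By the quantile transform, we can represent them as intervals $[0,q]$ under the uniform distribution. With high probability, the number $N$ of validation points in $[0,M]$ is $sM\pm O(s\sqrt{M\gamma})$. Given $N$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with high probability, every $[0,q]$ with $q\le M$ contains at least $Nq/M-O(\sqrt{N\ln(1/\delta)})$ points. Hence every $[0,q]$ has frequency at least $\min\{q,M\}-O(\sqrt{M\gamma})$.

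Summing over the two labels gives
$$\min\{P(E_{\hat\theta}),M\}\le\tau'+O(\sqrt{M\gamma}).$$
If $M<1$, the right side is smaller than $M$ once $C_1$ is large. So in all cases $P(E_{\hat\theta})\lessapprox\tau'\lessapprox\tau$. $\square$

### B.4 Proof of Lemma 5

Draw $n$ independent triples of examples and independent uniform indices $\sigma_t\in\{1,2,3\}$. Put example $\sigma_t$ of triple $t$ into $S_2$, and the other two into $S_1$. Condition on the triples, so that only the indices are random.

**One type.** Fix $u$ and let $a=\alpha(1+\alpha)/2$. We claim that
$$\mathbb E\,e^{-a\,\mathrm{err}^u(S_1)}\cdot\mathbb E\,e^{\alpha\,\mathrm{err}^u(S_2)}\le1. \tag{6}$$
Let $h$ range over representatives of the finitely many loss patterns on the triples. Let $w_{t,j}$ be the vector, indexed by $h$, of $u$-losses on example $j$ of triple $t$. For a real vector $c$, define
$$F_r(c)=\mathbb E\exp\Big(-\min_h\Big[c+a\sum_{t\le r}\sum_{j\ne\sigma_t}w_{t,j}\Big]_h\Big),\qquad M_r(c)=\mathbb E\exp\Big(\min_h\Big[c+\alpha\sum_{t\le r}w_{t,\sigma_t}\Big]_h\Big).$$
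We prove by induction on $r$ that $F_r(c)M_r(c)\le1$ for all $c$. Equality holds for $r=0$, and (6) is the case $r=n$, $c=0$.

Let $G=-\ln F_{r-1}$. This function is concave, because an average of log-convex functions is log-convex. It is nondecreasing in each coordinate, and adding a constant to all coordinates adds that constant to $G$. Consequently the three numbers $y_j=G(c+\alpha w_{r,j})$ have range $R\le\alpha$. The induction hypothesis gives
$$M_r(c)=\frac13\sum_jM_{r-1}(c+\alpha w_{r,j})\le\frac13\sum_je^{y_j}.$$

Take a pair $j\ne j'$, ordered so that $y_j\ge y_{j'}$. Coordinatewise,
$$c+aw_{r,j}+aw_{r,j'}\ge\tfrac{1+\alpha}2(c+\alpha w_{r,j})+\tfrac{1-\alpha}2(c+\alpha w_{r,j'}).$$
By monotonicity and concavity, the value of $G$ at the left side is at least
$$q_{jj'}=\tfrac12(y_j+y_{j'})+\tfrac\alpha2|y_j-y_{j'}|.$$
Therefore $F_r(c)\le\frac13\sum_{\{j,j'\}}e^{-q_{jj'}}$.

Let $\bar y$ be the mean of the $y_j$. Their three pairwise distances sum to $2R$, so the $q_{jj'}$ have mean $\bar y+\alpha R/3$. They also lie between the least and the largest $y_j$. Applying Hoeffding's lemma to both averages gives
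$$\ln F_r(c)+\ln M_r(c)\le\Big(-\bar y-\frac{\alpha R}3+\frac{R^2}8\Big)+\Big(\bar y+\frac{R^2}8\Big)\le0 .$$
This proves (6).

**The whole chain.** Consider the events
$$E_u=\{\mathrm{err}^u(S_1)\le2n\tau\},\qquad E'_u=\{\mathrm{err}^u(S_2)>(1+\alpha)n\tau+2\ln(1/\delta)/\alpha\}.$$
By (6) and Markov's inequality, $\Pr[E_u]\Pr[E'_u]\le\delta^2$. So for each $u$, one of the two events has probability at most $\delta$.

Along the chain, the $E_u$ are nested subsets of a finite probability space. The union of those with probability at most $\delta$ is therefore empty or equal to one of them. The same is true of the $E'_u$. Outside these two unions, whose total probability is at most $2\delta$, no $u$ satisfies both events. $\square$

### B.5 Proof of Theorem 4

Take $\gamma=\epsilon^2$, so that $L=\lceil1/\epsilon\rceil$ and $K=k(L+1)$. Define $n$ with $\delta/K$ in place of $\delta$, and construct $v_j,\tau_j,f_j$ as in the proof of Theorem 3. Condition on $S_1,S_2$ for which (4) holds and $u^*\subseteq v_{j^*}$.

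**Weighting the envelopes.** Run $N=\lceil C\ln(K/\delta)/\epsilon\rceil$ rounds, starting with the set $V_1$ of all indices. In round $t$, let $p_t(j)\propto e^{-t\tau_j/8}$ on $V_t$, and put
$$r_t(x,z)=p_t\{j:z\notin v_j(x)\},\qquad\kappa_t(x)=\sup_{z\in u^*(x)}r_t(x,z).$$
Draw a fresh point $x_t$. One query tests whether $u^*(x_t)\subseteq\{z:r_t(x_t,z)\le l/L\}$, and supplies a witness if not. Binary search over $l$ therefore finds, in $O(\log L)$ queries, a point $z_t\in u^*(x_t)$ with
$$r_t(x_t,z_t)\ge\kappa_t(x_t)-1/L.$$
If the test succeeds at $l=0$, take $z_t=x_t$. Set $V_{t+1}=\{j\in V_t:z_t\in v_j(x_t)\}$. The index $j^*$ is never removed.

Let $\Phi_t=\sum_{j\in V_{t+1}}e^{-t\tau_j/8}$. By Jensen's inequality,
$$\frac{\Phi_t}{\Phi_{t-1}}=\frac{1-r_t(x_t,z_t)}{\mathbb E_{p_t}e^{\tau_j/8}}\le\exp\Big(-r_t(x_t,z_t)-\tfrac18\mathbb E_{p_t}\tau_j\Big).$$
Since $\Phi_0\le K$ and $\Phi_N\ge e^{-N\tau^*/8}$, we obtain
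$$\sum_t\big(\mathbb E_{p_t}\tau_j+8r_t(x_t,z_t)\big)\le N\tau^*+8\ln K.$$
Each $\kappa_t$ is fixed before $x_t$ is drawn. The argument for (5), with $\alpha=1$, gives $\sum_t\mathbb E_P\kappa_t\le2\sum_t\kappa_t(x_t)+2\ln(1/\delta)$ with high probability.

Let $p$ and $\kappa$ be the averages of the $p_t$ and the $\kappa_t$. Put $g=\mathbb E_pf_j$ and $a(x,y)=\mathbb E_p\,\ell^{v_j}(f_j,x,y)$. If $f_j(z)\neq y$, then either $\ell^{v_j}(f_j,x,y)=1$ or $z\notin v_j(x)$. Combining this fact with the bounds above, (2) and (4) gives
$$\ell^{u^*}(g,x,y)\le a(x,y)+\kappa(x),\qquad\mathbb E_Pa+4\,\mathbb E_P\kappa\le\mathrm{opt}^{u^*}_P+O(\epsilon). \tag{7}$$

**Choosing a threshold.** For $\theta\in\{(l-\frac12)/L:1\le l\le L\}$, let $E_\theta=\{a(x,y)\ge|\theta-y|\}$. Let $E'_\theta$ be the part of the $u^*$-loss event of $\mathbb 1[g>\theta]$ that lies outside $E_\theta$. On $E'_\theta$ we have $a<|\theta-y|\le a+\kappa$. Averaging over $\theta$ and using (7),
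$$\min_\theta\big(P(E_\theta)+4P(E'_\theta)\big)\le\mathbb E_Pa+4\,\mathbb E_P\kappa+5/L\le\mathrm{opt}_P^{u^*}+O(\epsilon).$$

The function $a$ is known to the learner. So $O(\log(L/\delta)/\epsilon^2)$ fresh examples and no queries give, with high probability, estimates $\hat a_\theta$ within $\epsilon$ of all the $P(E_\theta)$.

Draw $N$ further examples. On each of them, the $u^*$-loss of $\mathbb 1[g>\theta]$ is monotone in $\theta$, so $O(\log L)$ queries determine it for all $\theta$. Let $\hat b_\theta$ be the resulting frequency of $E'_\theta$. By Chernoff's bound, with high probability
$$P(E'_\theta)\le2\hat b_\theta+\epsilon\quad\text{and}\quad\hat b_\theta\le2P(E'_\theta)+\epsilon\qquad\text{for all }\theta.$$
The threshold minimizing $\hat a_\theta+2\hat b_\theta$ thus has risk at most $\mathrm{opt}_P^{u^*}+O(\epsilon)$. In total we used $O(N\log L)$ queries. Rescaling $\epsilon$ proves the agnostic claim.

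**The realizable case.** Take $\gamma=\epsilon$ and use only the envelopes of level $0$, keeping $L=\lceil1/\epsilon\rceil$ for the binary searches. Then (4) and (7) hold with $\tau^*=0$, so $\mathcal L_P^{u^*}(g)=O(\epsilon)$. The classifier $\mathbb 1[g\ge1/2]$ has at most twice this risk, and no threshold selection is needed. $\square$
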